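# Keeping the Loop Open: A Sharp Step-Size Threshold for Stationarity in Multi-Timescale Learning with Analytic Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who share a payoff are often trained by gradient ascent at different learning rates. General multi-timescale theory confines the fast agent only to an invariant set. We ask how much more is true for analytic payoffs. Let all step sizes lie between constant multiples of $n^{-p_2}$ and $n^{-p_1}$, where $1/2<p_1<p_2\le1$. Let the gradients be exact or, if $p_1>4/7$, carry martingale noise of bounded variance. We prove that bounded unprojected iterates almost surely have only stationary limit points, for every analytic payoff and every such schedule, if and only if $3p_2-p_1\le2$. Beyond this threshold, we construct a polynomial in six variables and a monotone two-agent schedule under which the slow agent can gain $1/2$ at some limit point. On either side of the threshold, the fast agent can fail to converge. With three agents and $p_2<1$, the same failures occur for power laws of which one is rounded to an arbitrarily fine geometric grid. The counterexamples hold with probability arbitrarily close to one, from an open set of initial points at a late starting index. They do not cover exact power laws.

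## 1. Introduction

When several departments learn toward a common objective, it is natural to let simple decisions adapt quickly and delicate ones slowly. Jiang, Han, Peng, and Zhang (2025) build a method for coordinating inventory and recommendation on this principle. Their Theorems 2 and 3 place the fast agent in a chain transitive invariant set and describe the slow agent by a differential inclusion. They interpret the limiting region as one in which neither agent gains much by deviating.

There is good reason to hope for more. With a single learning rate, the gradient tends to zero under the usual step-size conditions. If the payoff is also analytic and the step sizes decay fast enough, bounded iterates converge to a point. Since the agents climb the same payoff, one might expect the invariant sets to be an artifact of the analysis. We show that they are not, even for polynomials.

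Our contributions are the following. Throughout, gradients are exact or $p_1>4/7$.

1. **A guarantee.** For analytic payoffs and arbitrary step sizes between $n^{-p_2}$ and $n^{-p_1}$, all limit points of bounded unprojected iterates are stationary when $3p_2-p_1\le2$.
2. **A matching counterexample.** When $3p_2-p_1>2$, stationarity fails for a polynomial payoff and a suitable two-agent schedule, although both step sizes and their ratio are nonincreasing. Convergence of the fast agent can fail for every $p_1<p_2$. For $p_1>4/7$, both examples can be realized within the assumptions and policy-gradient recursion of Jiang et al.
3. **Sensitivity to rounding.** With three agents and $p_2<1$, both failures occur for step sizes within a factor arbitrarily close to one of power laws.

Section 2 reviews related work. Section 3 gives the model and the results, Section 4 describes the construction, and Section 5 concludes. Proofs are in the appendix.

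## 2. Literature Review

**Multi-timescale stochastic approximation.** Borkar (1997) treats a fast recursion with a unique stable equilibrium. Yaji and Bhatnagar (2020) and Borkar (2024) allow set-valued limits, and Jiang et al. (2025) apply this approach to cooperative learning. These results do not decide whether every limit point is stationary when the agents share a payoff.

**Convergence of gradient methods.** Bertsekas and Tsitsiklis (2000) prove that gradients vanish under scalar step sizes. For analytic objectives, the inequality of Łojasiewicz (1963) gives convergence of bounded iterates. See Absil et al. (2005) for descent methods, and Tadić (2015) and Dereich and Kassing (2021) for noisy methods with step-size exponents above $3/4$ and $2/3$.

The closest work concerns matrix-valued step sizes. Patel and Berahas (2022, Theorem 3.7) prove stationarity under a bounded condition number and ask whether that hypothesis is needed. Patel et al. (2021) state, without it, that the iterates either converge to a stationary point or diverge. Our examples, modified outside a compact set to make the payoff bounded, show that such a statement needs a further hypothesis. Our positive result allows the condition number to grow polynomially.

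**Counterexamples.** Powell (1973) makes exact coordinate minimization cycle on a piecewise polynomial function. Bolte and Pauwels (2022) give nonconvergent methods for $C^k$ convex functions. Kong (2026) obtains nonconvergence for a piecewise affine objective, with steps that are not square summable. Mourrat (2026) obtains cycling for agents with opposed objectives. We use one polynomial objective and square-summable steps.

Two of our ingredients are borrowed: the cubic hysteresis loop of van der Pol (1926), and rescaling near a degenerate critical point, as in Kurdyka et al. (2000).

## 3. Theoretical Model and Results

### 3.1. Multi-Timescale Gradient Ascent

The agents share a payoff $f:\mathbb R^d\to\mathbb R$ and update their joint parameter by
$$\theta_{n+1}=\theta_n+E_n\big(\nabla f(\theta_n)+M_n\big),\qquad n\ge n_0. \tag{1}$$
The deterministic diagonal matrix $E_n$ assigns each agent's step size to its coordinates. Fix $1/2<p_1<p_2\le1$.

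**Assumption 1.** For some $c,C>0$, every diagonal entry of $E_n$ lies in $[cn^{-p_2},Cn^{-p_1}]$.

**Assumption 2.** For a filtration $(\mathcal F_n)$ to which $(\theta_n)$ is adapted, $\mathbb E[M_n\mid\mathcal F_n]=0$ and $\mathbb E[|M_n|^2\mid\mathcal F_n]\le\sigma^2$. Either $\sigma=0$ or $p_1>4/7$.

### 3.2. Stationarity up to the Threshold

**Theorem 1 (Stationarity).** Suppose Assumptions 1 and 2 hold, $f$ is real analytic, and $3p_2-p_1\le2$. Then $\nabla f(\theta_n)\to0$ almost surely on the event that $(\theta_n)$ is bounded.

The theorem allows any number of agents and needs no monotonicity of the step sizes.

A heuristic explains the threshold. Let $r$ be the ratio of the slow step size to the fast one. Suppose the fast agent spends time $D$, on its own clock, crossing a region where the slow gradient is large. The payoff then rises by about $1/D+rD\ge2\sqrt r$, which is at least of order $n^{-(p_2-p_1)/2}$. Analyticity leaves less than $n^{-(1-p_2)}$ of payoff still to be gained. These exponents agree when $3p_2-p_1=2$.

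### 3.3. Failure Beyond the Threshold

We say that a property holds *robustly* if there is a compact box $\Theta$ with the following feature. For every $\sigma$ allowed by Assumption 2 and every $\epsilon>0$, there are an index $n_0$ and a nonempty open set of initial points $\theta_{n_0}$. From each of these points, under any noise satisfying Assumption 2, the iterates stay in the interior of $\Theta$ and have the property with probability at least $1-\epsilon$.

**Theorem 2 (Two Agents).** Under Assumption 2, there are a polynomial $f$ in six variables and step sizes $a_n=n^{-p_1}$ and $b_n\ge n^{-p_2}$, with $b_n/a_n$ nonincreasing and tending to zero, such that:

**(a)** Robustly, the payoff and the slow agent's parameter converge, but the fast agent's parameter does not.

**(b)** If $3p_2-p_1>2$, the polynomial and schedule can be chosen so that, robustly, there is also a limit point at which the slow agent's gradient has norm at least $1$. At that point the slow agent can gain at least $1/2$ by changing one coordinate within $\Theta$.

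Together, Theorems 1 and 2 show that, under Assumption 2, stationarity holds for all analytic payoffs and all schedules in Assumption 1 exactly when $3p_2-p_1\le2$.

The schedule in Theorem 2 departs from a power law for long stretches. With a third agent, rounding is enough.

**Theorem 3 (Three Agents).** Suppose Assumption 2 holds, $p_2<1$ and $\Lambda>1$. There are $p\in(p_1,p_2)$, $c_0>0$ and a polynomial in six variables for which the conclusions of Theorem 2 hold for the fastest and slowest of three agents with step sizes
$$a_n=n^{-p_1},\qquad \tilde a_n=\Lambda^{\lceil\log_\Lambda(c_0n^{-p})\rceil},\qquad b_n=n^{-p_2}.$$
As before, conclusion (b) requires $3p_2-p_1>2$.

## 4. A Polynomial Coordination Problem

### 4.1. The Payoff

The slow agent controls $(w,y,v)$ with step size $b_n$. The fast agent controls $x=(x_1,x_2)$ with step size $a_n$. The remaining coordinate $z$ has step size $\tilde a_n$. In Theorem 2 it belongs to the fast agent, so $\tilde a_n=a_n$. Put
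$$\psi(x,u)=ux_1-\tfrac12x_1^2+x_1x_2-\tfrac14x_2^4,\qquad \chi(x)=x_1-x_2^3,$$
and
$$f=-\frac{w^{k+2}}{k+2}-\frac{w^{k+1}}2(z-w)^2-2w^k\big(y-w(z-w)\big)^2+w^{k+5}\psi\big(x,U(y/w^2)\big)+v\phi(x)-\frac{v^2}2. \tag{2}$$
Here $k$ is a large integer and $U$ is a polynomial of degree at most two, so $f$ is a polynomial. We take $\phi=0$ for conclusion (a) alone, and $\phi=(6\chi)^m$ with an integer $m\ge2$ for conclusion (b).

The terms play different roles.

1. **A clock.** The coordinate $w$ decreases slowly to zero.
2. **A lag.** The coordinate $z$ follows $w$, with a lag that measures the ratio of their step sizes.
3. **A memory.** The coordinate $y$ records that lag.
4. **A switch.** The critical points of $\psi(\cdot,u)$ satisfy $x_1=x_2^3$ and $x_2^3-x_2=u$. As $u$ rises from $-6$ to $6$, the point $x$ must jump between two branches.
5. **A missed opportunity.** During the jump $\phi(x)$ is large, and the slow agent would profit from moving $v$. The jump is over before $v$ responds.

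### 4.2. Formulating the Example as a Markov Game

Jiang et al. (2025, Section 4.3) analyze the following recursion. Actions are sampled from the current policies, and the agents take projected score-function steps in a random order. The second mover multiplies its estimate by the likelihood ratio of the first mover's action under the new and old parameters.

**Proposition 1.** Let $p_1>4/7$. Theorem 2 holds for this recursion on a one-period common-reward game with finite action sets and polynomial policies. The game and schedule satisfy the assumptions of Theorems 2 and 3 of Jiang et al.

Their invariant set therefore cannot in general be replaced by a point, and it need not consist of approximate equilibria.

## 5. Conclusions

For analytic payoffs, with exact gradients or $p_1>4/7$, timescale separation preserves stationarity over the whole class in Assumption 1 exactly when $3p_2-p_1\le2$. Of the nine exponent pairs tested by Jiang et al., the three with $p_2=0.90$ satisfy this inequality. Their default pair $(0.75,0.99)$ does not.

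This does not show that their implementation fails. Our examples are worst-case constructions of high degree and do not arise from their inventory model. We also make no claim about exact power laws beyond the threshold, or about noisy gradients with $p_1\le4/7$.

---

# Appendix

Throughout, $\beta=1-p_2$ and $\Delta=p_2-p_1$. The inequality $3p_2-p_1\le2$ is equivalent to $\Delta\le2\beta$.

## EC.1. Supplementary Materials for Section 3.2

We use two standard facts.

- A series of martingale differences converges almost surely on the event that the sum of its conditional variances is finite.
- (Łojasiewicz inequality.) Let $f$ be analytic, $K$ compact and $f^*\in\mathbb R$. There are $\vartheta\in(1/2,1)$ and $C$ such that $|f-f^*|^\vartheta\le C|\nabla f|$ at all points of $K$ where $|f-f^*|$ is small enough.

*Proof of Theorem 1.* We work on the event that the iterates are bounded, and constants may depend on the sample path. Put $g_n=\nabla f(\theta_n)$, $d_n=g_n^\top E_ng_n$ and $\gamma=\Delta/2$.

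By hypothesis $\gamma\le\beta$, so $3\gamma\le\Delta+\beta=1-p_1$. If $\sigma>0$, this gives $\gamma<1/7<2p_1-1$. In either case, $\sum n^{\gamma-2p_1}|M_n|^2<\infty$ almost surely.

**We first show that the payoff converges.** Since $|E_ng_n|^2\le Cn^{-p_1}d_n$, Taylor's formula gives
$$f(\theta_{n+1})-f(\theta_n)=d_n+\xi_n+\mathcal R_n,$$
where $\xi_n=g_n^\top E_nM_n$ and $|\mathcal R_n|\le C(n^{-p_1}d_n+n^{-2p_1}|M_n|^2)$.

The conditional variance of $\xi_n$ is $O(n^{-2p_1})$, so $\sum\xi_n$ converges. As $f(\theta_n)$ is bounded, $\sum d_n<\infty$ and $f(\theta_n)$ has a limit $f^*$.

The conditional variance of $n^\gamma\xi_n$ is at most $Cn^{2\gamma-p_1}d_n\le Cd_n$. Hence $\sum n^\gamma\xi_n$ converges. Also $\sum n^\gamma|\mathcal R_n|<\infty$.

**Next, we prove that $\sum n^\gamma d_n<\infty$.** Let $F_n=f^*-f(\theta_n)$ and $A_n=\sum_{i<n}i^\gamma d_i$. Summation by parts yields
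$$A_n\le C+C\sum_{i<n}i^{\gamma-1}|F_i|+n^\gamma|F_n|.$$
For large $i$, the Łojasiewicz inequality gives $d_i\ge ci^{-p_2}|F_i|^{2\vartheta}$. Young's inequality then gives
$$Ci^{-1}|F_i|\le\tfrac12d_i+C'i^{-1-\beta/(2\vartheta-1)}.$$
Since $\gamma\le\beta<\beta/(2\vartheta-1)$, we obtain $A_n\le C+2n^\gamma|F_n|$.

Suppose $A_n\to\infty$. Then eventually $|F_n|\ge n^{-\gamma}A_n/3$ and $A_n\ge1$, so
$$A_{n+1}-A_n\ge cn^{-\lambda}A_n,\qquad \lambda=p_2+(2\vartheta-1)\gamma<1.$$
Thus $A_n$ grows faster than every power of $n$. This contradicts $A_n\le Cn^\gamma$.

**Finally, we show that the gradient vanishes.** Assumption 1 gives
$$|g_n|\,|E_ng_n|\le C(n^{p_2}d_n)^{1/2}(n^{-p_1}d_n)^{1/2}=Cn^\gamma d_n.$$
Apply Taylor's formula to $|\nabla f|^2$. Its increment consists of a term $O(n^\gamma d_n)$, a martingale difference of conditional variance $O(n^{-2p_1})$, and a remainder bounded like $\mathcal R_n$. All three series converge, so $|g_n|^2$ converges. The limit is zero because $\sum n^{-p_2}|g_n|^2<\infty$. ∎

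## EC.2. Estimates for the Payoff (2)

### EC.2.1. Parameters and Noise

If $p_2=1$ in Theorem 2, lower it slightly, keeping $p_2>p_1$ and, in case (b), $3p_2-p_1>2$. We may thus assume $\beta>0$. Choose $k$ so large that
$$\frac7k<\min\Big\{\Delta,\frac1{14}\Big\},\qquad \frac{k+1}{1-p_1}<\frac{k-1}\beta. \tag{EC.1}$$
In case (b) we have $\Delta>2\beta$, and hence $\beta<(1-p_1)/3$. We can therefore also require
$$\beta\,\frac{2k+12}{k-1}<\Delta,\qquad\text{and}\qquad \beta\,\frac{k+11}{k-1}<\frac17\ \text{ if }p_1>\frac47. \tag{EC.2}$$

Define the deterministic sequences
$$\tau_n=\sum_{i=1}^{n-1}b_i,\qquad \omega_n=(k\tau_n)^{-1/k},\qquad \delta_n=b_n\omega_n^k,\qquad \rho_n=\frac{\omega_n\tilde a_n}{b_n}.$$
Both schedules below satisfy Assumption 1, have $b_n\le1$ and $b_n/a_n$ nonincreasing, and have $\rho_n\ge4$ for large $n$.

We have $\omega_{n+1}=\omega_n(1+k\delta_n)^{-1/k}\ge\omega_n(1-\delta_n)$. Since $\tau_n\le n$, (EC.1) gives
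$$n^{-\Delta}+n^{-1/14}=o(\omega_n^7). \tag{EC.3}$$
From now on $n_0$ is large. Constants depend on the payoff and schedule, but not on $n_0$.

**Lemma EC.1.** Let $e_i$ be deterministic matrices with $\|e_i\|\le Ci^{-p}$, and let $0<\gamma<p-1/2$. The probability that $|\sum_{i\ge n}e_iM_i|\le n^{-\gamma}/2$ for all $n\ge n_0$ tends to one as $n_0\to\infty$, uniformly over noises with a given $\sigma$.

*Proof.* Put $T_n=\sum_{i\ge n}i^\gamma e_iM_i$. Doob's inequality gives $\mathbb E\sup_{n\ge n_0}|T_n|^2\le C\sigma^2\sum_{i\ge n_0}i^{2\gamma-2p}\to0$. Summation by parts gives $|\sum_{i\ge n}e_iM_i|\le2n^{-\gamma}\sup_{i\ge n}|T_i|$. ∎

Write $M_i^v$ for the $v$-coordinate of $M_i$. We may restrict attention to the event that, for all $n\ge n_0$,
$$\Big|\sum_{i\ge n}E_iM_i\Big|\le n^{-1/14},\qquad \Big|\sum_{i\ge n:\ b_i=i^{-p_2}}b_iM^v_i\Big|\le n^{-1/7}. \tag{EC.4}$$
The second bound is needed only in case (b), where $\sigma>0$ implies $p_2>6/7$. The rest of the argument is deterministic.

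Let $\hat\theta_n=\theta_n+\sum_{i\ge n}E_iM_i$, so that $\hat\theta_{n+1}=\hat\theta_n+E_n\nabla f(\theta_n)$. Put $\epsilon_n=n^{-1/14}\omega_n^{-2}$ if $\sigma>0$, and $\epsilon_n=0$ otherwise. Then $|\hat\theta_n-\theta_n|\le\epsilon_n\omega_n^2\le\omega_n^7$.

We use two comparison principles repeatedly. First, if $0\le\mu_n\le1$, $\lambda_n\ge0$ and $|e_{n+1}|\le(1-\mu_n)|e_n|+\mu_nB+\lambda_n$, then
$$|e_n|\le|e_N|\prod_{i=N}^{n-1}(1-\mu_i)+B+\sum_{i=N}^{n-1}\lambda_i. \tag{EC.5}$$
Second, if $|e_{n+1}|\le(1-b_n)|e_n|+Bb_n\omega_n^{k+7}$, then
$$|e_n|\le|e_N|\,\pi_{N,n}+2B\omega_n^{k+7},\qquad \pi_{N,n}:=\prod_{i=N}^{n-1}(1-b_i)\le\Big(\frac{\omega_n}{\omega_N}\Big)^{k+7}. \tag{EC.6}$$
Both follow by induction. The second uses $\omega_{n+1}^{k+7}\ge(1-b_n/2)\omega_n^{k+7}$.

### EC.2.2. The Rescaled Dynamics

Set
$$Z_n=\frac{\hat z_n-\hat w_n}{\omega_n},\quad Y_n=\frac{\hat y_n}{\omega_n^2},\quad u_n=U\Big(\frac{\hat y_n}{\hat w_n^2}\Big),\quad g_n=\nabla_x\psi(\hat x_n,u_n),\quad \alpha_n=a_nw_n^{k+5}.$$
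As $|x|\to\infty$, $x^\top\nabla_x\psi(x,u)\to-\infty$ uniformly for bounded $u$. Choose $R\ge20$ so that this quantity is at most $-1$ whenever $|x|\ge R-1$ and $u\in U([-12,12])$.

Let $x^*=(-8,-2)$. We start within distance $\omega_{n_0}^{k+7}$ of the point
$$(w,z,y,x,v)=(\omega_{n_0},\omega_{n_0},0,x^*,0).$$
We will prove by induction that
$$\tfrac12\le\hat w_n/\omega_n\le2,\qquad |Z_n|\le1,\qquad |Y_n|\le3,\qquad |\hat x_n|\le R, \tag{H1}$$
and, in case (b),
$$|v_n|\,|\chi(x_n)|^{m-2}\le\omega_n^{k+6}. \tag{H2}$$
Both hold at $n_0$. Each estimate below for an index $n$ uses these hypotheses only at earlier indices.

**Lemma EC.2.** If the hypotheses hold at all indices up to $n$, then (H1) holds at $n+1$. Moreover, $\hat w_n=\omega_n(1+O(\omega_n))$, $u_n=U(Y_n)+O(\omega_n)$, $u_{n+1}-u_n=O(\delta_n)$, and
$$Z_{n+1}=Z_n+\delta_n\big[1-(\rho_n-1)Z_n+O(\rho_n\omega_n)\big], \tag{EC.7}$$
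$$Y_{n+1}=Y_n+\delta_n\big[4Z_n-2Y_n+O(\omega_n)\big], \tag{EC.8}$$
$$\hat x_{n+1}=\hat x_n+\alpha_n\big[g_n+O(\omega_n|g_n|+\epsilon_n)\big]. \tag{EC.9}$$

*Proof.* Under (H1), differentiating (2) at $\theta_n$ gives
$$\partial_wf=-w^{k+1}+O(w^{k+2}),$$
$$\partial_zf=-w^{k+1}(z-w)+O(w^{k+3}),$$
$$\partial_yf=-4w^k\big(y-w(z-w)\big)+O(w^{k+3}).$$
The right-hand sides may be evaluated at $\hat\theta_n$ instead, since $|\hat\theta_n-\theta_n|\le\omega_n^7$.

The first formula gives $\hat w_{n+1}^{-k}-\hat w_n^{-k}=kb_n(1+O(\omega_n))$. Since $\sum_{i<n}b_i\omega_i=O(\omega_n^{1-k})$, summation yields $\hat w_n=\omega_n(1+O(\omega_n))$, and likewise at $n+1$. It follows that
$$\hat z_{n+1}-\hat w_{n+1}=\omega_n\big[Z_n+\delta_n(1-\rho_nZ_n+O(\rho_n\omega_n))\big],$$
$$\hat y_{n+1}=\omega_n^2\big[Y_n-4\delta_n(Y_n-Z_n+O(\omega_n))\big].$$
Using $\omega_n/\omega_{n+1}=1+\delta_n+O(\delta_n^2)$ and $\delta_n\le\omega_n$, we obtain (EC.7), (EC.8) and the claims about $u_n$. As $\rho_n\ge4$ and $\delta_n\rho_n=\tilde a_n\omega_n^{k+1}\to0$, these recursions preserve $|Z|\le1$ and $|Y|\le3$.

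Next,
$$\nabla_xf(\theta_n)=w_n^{k+5}\big(g_n+O(\epsilon_n)\big)+v_n\nabla\phi(x_n).$$
The second coordinate of $\nabla_x\psi$ is $\chi$, so $|\chi(x_n)|\le|g_n|+C\epsilon_n$. Since $|\nabla\phi|\le C|\chi|^{m-1}$, hypothesis (H2) gives (EC.9).

If $|\hat x_n|\le R-1$, one step cannot leave the ball of radius $R$. Otherwise, the choice of $R$ and (EC.9) give $|\hat x_{n+1}|\le|\hat x_n|$. ∎

Let $P_n=C_0-\psi(\hat x_n,u_n)$, with $C_0$ chosen so that $0\le P_n\le2C_0$. Taylor's formula and Lemma EC.2 give
$$P_{n+1}\le P_n-\tfrac12\alpha_n|g_n|^2+C\alpha_n\epsilon_n^2+C\delta_n. \tag{EC.10}$$

### EC.2.3. The Missed Opportunity

Write $v_n=\bar v_n+\nu_n$, where $\nu_{n_0}=0$ and
$$\bar v_{n+1}=(1-b_n)\bar v_n+b_n\phi(x_n),\qquad \nu_{n+1}=(1-b_n)\nu_n+b_nM_n^v.$$
Summation by parts gives
$$|\nu_n|\le\pi_{N,n}|\nu_N|+\max_{N\le l<n}\Big|\sum_{i=l}^{n-1}b_iM_i^v\Big|. \tag{EC.11}$$
Taking $N=n_0$ shows that $|\nu_n|\le1$. Taking $N=\max\{n_0,\lfloor n/2\rfloor\}$, for which the first term is at most $e^{-cn^\beta}$, shows that $\nu_n\to0$. In particular, $v_n\to0$ when $\phi=0$.

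Call $n$ *active* if $\omega_n\ge c\,n^{-\beta/(k-1)}$, for a fixed $c>0$, and $b_i=i^{-p_2}$ for $\lfloor n/2\rfloor\le i\le n$.

**Lemma EC.3.** In case (b), suppose that $|\bar v_N|\le3\omega_N^{k+7}$ and all indices in $[N,n]$ are active. Then $|\bar v_n|+|\nu_n|\le C\omega_n^{k+7}$. In particular, (H2) holds at $n$.

*Proof.* Put $\kappa_i=b_i/(a_i\omega_i^{k+5})$. At active indices, (EC.2) gives $\kappa_i+\epsilon_i^2\le\omega_i^{k+7}$.

If $\sigma>0$, then (EC.4), (EC.11) and (EC.2) give $|\nu_n|\le e^{-cn^\beta}+Cn^{-1/7}\le\omega_n^{k+7}$. If $\sigma=0$, then $\nu_n=0$.

We have $b_i/2\le\kappa_i\alpha_i\le2b_i$ and $\kappa_{i+1}\le(1+C\delta_i)\kappa_i$. Hence (EC.10) implies
$$\kappa_{i+1}P_{i+1}\le\kappa_iP_i-\tfrac14b_i|g_i|^2+Cb_i(\kappa_i+\epsilon_i^2).$$
Since $m\ge2$, we also have $|\phi(x_i)|\le C_1(|g_i|^2+\epsilon_i^2)$. The quantity $W_i=|\bar v_i|+4C_1\kappa_iP_i$ therefore satisfies
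$$W_{i+1}\le(1-b_i)W_i+Cb_i\omega_i^{k+7}.$$
Now apply (EC.6). ∎

The next lemma is applied once (H1) and, in case (b), (H2) are known at all indices.

**Lemma EC.4.** Let $h:[0,S]\to\mathbb R$ be continuous and nondecreasing, with $h(0)=-6$ and $h(S)=6$. Let $I_j$ be intervals of active indices tending to infinity. Suppose that on $I_j$ the sums $s_n=\sum_{i\in I_j,\,i<n}\delta_i$ run from $0$ to $S-o(1)$, and that $u_n=h(s_n)+o(1)$ uniformly. Then $x_n$ does not converge, and every late $I_j$ contains an index with $|\chi(x_n)|>1/6$.

*Proof.* By (EC.3), $\delta_n/\alpha_n=O(n^{-\Delta}\omega_n^{-5})\to0$ on these intervals. Sum (EC.10) over a subinterval on which $s_n$ advances by a fixed positive amount. Since $\sum\alpha_n\to\infty$ there, the subinterval contains an index with $g_n=o(1)$.

We can thus choose $n'<n''$ in $I_j$ with $g_{n'},g_{n''}=o(1)$, $u_{n'}\le-5$ and $u_{n''}\ge5$. Write $t_n$ for the second coordinate of $\hat x_n$. The coordinates of $g_n$ satisfy
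$$g_n^{(1)}+g_n^{(2)}=u_n-(t_n^3-t_n).$$
Hence $t_{n'}<-1$ and $t_{n''}>1$, so $x_n$ does not converge.

Suppose that $|\chi(x_n)|\le1/6$ throughout $[n',n'']$. Then $|g_n^{(2)}|\le1/6+o(1)$ there. By (EC.9) and $u_{n+1}-u_n=o(\alpha_n)$,
$$g_{n+1}^{(1)}=(1-\alpha_n)g_n^{(1)}+\alpha_n\big(g_n^{(2)}+o(1)\big).$$
Thus $|g_n^{(1)}|\le1/6+o(1)$, and so $|u_n-(t_n^3-t_n)|\le1/3+o(1)$.

The sequence $t_n$ moves in vanishing steps, so it passes $-1/2$ and later $1/2$. At these points $t^3-t$ equals $3/8$ and $-3/8$. So $u_n\ge1/24-o(1)$ at one index and $u_n\le-1/24+o(1)$ at a later one. This contradicts the monotonicity of $h$. ∎

To prove Theorems 2 and 3, it now suffices to verify (H2), the convergence $v_n\to0$, and the hypothesis of Lemma EC.4. Indeed, (H1) then gives $(w_n,z_n,y_n)\to0$ and $f(\theta_n)\to0$, and the iterates stay inside $\Theta=[-R-2,R+2]^6$.

In case (b), Lemma EC.4 yields a limit point with $w=z=y=v=0$ and $|\phi(x)|\ge1$. There $|\partial_vf|\ge1$. Changing $v$ to the sign of $\phi(x)$ gains $|\phi(x)|-1/2\ge1/2$.

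## EC.3. Proof of Theorem 2

Take $U(Y)=6-12(1-6Y)^2$. Then $U(0)=U(1/3)=-6$ and $U(1/6)=6$. Put $L=2k\Delta/\beta$ and choose an integer $m>2+L(k+7)$.

**We first define the schedule.** Let $\tilde a_n=a_n=n^{-p_1}$ and $b_n=r_na_n$. Fix a large $N_1$ and set $r_n=n^{-\Delta}$ for $n<N_1$. Given $N_j$, put $\eta_j=\omega_{N_j}$ and alternate two phases.

- *Run $j$.* Set $r_n=n^{-\Delta}$ for $N_j\le n<N_j'$. Here $N_j'$ is the first index with $\omega_n\le\eta_j^2$.
- *Pause $j$.* Set $r_n=(N_j')^{-\Delta}$ for $N_j'\le n<N_{j+1}$. Here $N_{j+1}$ is the first later index with $\omega_n<4(N_j')^{-\Delta}$.

Since $\omega_n$ depends only on earlier steps and $b_n\ge n^{-p_2}$, this is well defined and every phase ends. The ratio $r_n$ is nonincreasing and tends to zero. We have $\rho_n=\omega_n/r_n\ge4$ in pauses, and $\rho_n\ge\omega_n^{-6}$ in runs by (EC.3).

Run $j$ contributes at least half of $\tau_{N_j'}$, so $\tau_{N_j'}\asymp(N_j')^\beta$. Consequently
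$$N_j'\asymp\eta_j^{-2k/\beta},\qquad \eta_{j+1}\asymp(N_j')^{-\Delta}\asymp\eta_j^L.$$
For $j\ge2$, monotonicity of $r_n$ gives $\eta_j^{-k}=k\tau_{N_j}\ge c\,\eta_jN_j^{1-p_1}$. By (EC.1), the index
$$N_j''=\big\lceil\eta_j^{-(k-1)/\beta}\big\rceil$$
therefore satisfies $2N_j\le N_j''<N_j'$ for large $j$.

During run $j$ we have $\omega_n^{-k}\le\eta_j^{-k}+Cn^\beta$. Hence $\omega_n=\eta_j(1+O(\eta_j))$ on $[N_j,N_j'']$, and every index in $[N_j'',N_j']$ is active.

We start at $n_0=N_J'$ with $J$ large. We prove by induction on $j\ge J$ that, at $n=N_j'$,
$$|Z_n|+|Y_n|+|\hat x_n-x^*|\le C\eta_j,\qquad |\bar v_n|\le C\omega_n^{k+7}. \tag{EC.12}$$
This holds for $j=J$. We will check that the constants obtained for $j+1$ do not depend on those assumed for $j$.

**Second, we show that a pause loads the memory.** For $N_j'\le n\le N_{j+1}$, put $\zeta_n=(N_j')^{-\Delta}/\omega_n$. During the pause, $\zeta_n=1/\rho_n$ and $\zeta_{n+1}=\zeta_n(1+\delta_n+O(\delta_n^2))$. Equations (EC.7) and (EC.8) become
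$$Z_{n+1}-\zeta_{n+1}=\big(1-\delta_n(\rho_n-1)\big)(Z_n-\zeta_n)+O(\delta_n\rho_n\omega_n),$$
$$Y_{n+1}-\tfrac43\zeta_{n+1}=(1-2\delta_n)\big(Y_n-\tfrac43\zeta_n\big)+4\delta_n(Z_n-\zeta_n)+O(\delta_n\omega_n).$$
By (EC.5) and (EC.12), $Z_n=\zeta_n+O(\eta_j)$ and $Y_n=\frac43\zeta_n+O(\eta_j)$. The stopping rule gives $\zeta_{N_{j+1}}=1/4+O(\eta_j)$. Therefore
$$Y_{N_{j+1}}=\tfrac13+O(\eta_j),\qquad |u_n+6|\le C(\zeta_n+\eta_j)\ \text{ in pause }j. \tag{EC.13}$$

**Third, we show that the next run empties the memory.** In run $j+1$, since $\rho_n\omega_n\ge1$, (EC.7) gives
$$|Z_{n+1}|\le(1-\delta_n\rho_n/2)|Z_n|+C\delta_n\rho_n\omega_n.$$
Hence $|Z_n|\le\Pi_n+C\eta_{j+1}$, where $\Pi_n=\prod_{i=N_{j+1}}^{n-1}(1-\delta_i\rho_i/2)$. Telescoping gives $\sum_n\delta_n\Pi_n\le2/\min\rho_n\le2\eta_{j+1}$.

Put $Q_n=(\omega_n/\eta_{j+1})^2$. Then $Q_{n+1}=(1-2\delta_n)Q_n+O(\delta_n^2)$ and $\Pi_n\le Q_n$. From (EC.8) and (EC.5) we obtain
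$$|Z_n|\le Q_n+C\eta_{j+1},\qquad Y_n=Y_{N_{j+1}}Q_n+O(\eta_{j+1}). \tag{EC.14}$$
The constants here use only (H1). Combining this with (EC.13),
$$u_n=U(Q_n/3)+O(\eta_j). \tag{EC.15}$$
In particular, $u_n=-6+O(\eta_j)$ on $[N_{j+1},N_{j+1}'']$.

**Fourth, we show that the switch rests between active periods.** The only critical point of $\psi(\cdot,-6)$ is $x^*$, because $t^3-t+6=(t+2)(t^2-2t+3)$. It is the global maximum and is nondegenerate. On the ball $|x|\le R$, we therefore have
$$\psi(x^*,-6)-\psi(x,-6)\asymp|x-x^*|^2\asymp|\nabla_x\psi(x,-6)|^2.$$
Let $V_n=\psi(x^*,-6)-\psi(\hat x_n,-6)$. Equation (EC.9) gives
$$V_{n+1}\le(1-c\alpha_n)V_n+C\alpha_n\big(|u_n+6|^2+\epsilon_n^2\big). \tag{EC.16}$$
During the pause, $\alpha_n\zeta_n^2\le C\delta_n\omega_n^4$, and these terms sum to $O(\eta_j^2)$. By (EC.5), (EC.13) and (EC.15), $V_n=O(\eta_j^2)$ on all of $[N_j',N_{j+1}'']$.

Since $\chi(x^*)=0$, we get $|\chi(x_n)|\le C\eta_j$ on this interval, where also $\omega_n\ge c\eta_j^L$. The choice of $m$ gives
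$$|\chi(x_n)|^{m-2}\le\omega_n^{k+7},\qquad |\phi(x_n)|\le\omega_n^{k+7}.$$
By (EC.6), $|\bar v_n|\le C\omega_n^{k+7}$ on the interval. Hence $|v_n|\le2$, and (H2) holds there.

At $n=N_{j+1}''$ we have $\pi_{N_j',n}\le e^{-\tau_n/2}\le\omega_n^{k+7}$, so $|\bar v_n|\le3\omega_n^{k+7}$. In case (b), Lemma EC.3 now gives (H2) and $|\bar v_n|\le C\omega_n^{k+7}$ on $[N_{j+1}'',N_{j+1}']$, with a constant independent of (EC.12). In case (a), the bound on $\bar v_n$ follows directly from (EC.6).

**Finally, we close the induction.** Consider the last part of run $j+1$, where $\omega_n\le\eta_{j+1}^{3/2}$. There $Q_n\le\eta_{j+1}$. So (EC.14) and $|Y_{N_{j+1}}|\le3$ give
$$|Z_n|+|Y_n|+|u_n+6|\le C\eta_{j+1}.$$
On this part $\sum\delta_n\ge1$, and $\alpha_n/\delta_n\ge c/\eta_{j+1}$ by (EC.3). Thus (EC.16) yields
$$V_{N_{j+1}'}\le Ce^{-c/\eta_{j+1}}+C\eta_{j+1}^2.$$
These constants use only (H1). This proves (EC.12) for $j+1$. It also proves the induction hypotheses at all indices, and $v_n\to0$.

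Let $I_j$ be the longest interval starting at $N_j''$ on which $s_n\le S=\frac12\log2$. By (EC.15), Lemma EC.4 applies with $h(s)=U(e^{-2s}/3)$, which increases from $-6$ to $6$ on $[0,S]$. ∎

## EC.4. Proof of Theorem 3

Take $m=2$, $p=p_2-\beta/k$ and $c_0=5(k/\beta)^{1/k}$. By (EC.1), $p_1<p<p_2$. Since $b_n=n^{-p_2}$,
$$\omega_n\sim(k/\beta)^{-1/k}n^{-\beta/k},$$
so every large index is active.

Put $\ell_n=(\beta/k)\log n$. Then $\delta_n\sim\ell_{n+1}-\ell_n$, and
$$\rho_n=(5+o(1))\frac{\tilde a_n}{c_0n^{-p}}=\rho(\ell_n)+o(1).$$
Here $\rho$ is a nonconstant periodic function with values in $[5,5\Lambda]$. It is smooth except for one jump per period.

The stable linear system
$$\bar Z'=1-(\rho-1)\bar Z,\qquad \bar Y'=4\bar Z-2\bar Y$$
has a unique periodic solution, and $\bar Y$ is continuously differentiable. If $\bar Y$ were constant, then so would be $\bar Z$ and $\rho$. Hence $\bar Y$ is strictly increasing on some interval $[\ell',\ell'']$. Let $U$ be the affine map sending $\bar Y(\ell')$ to $-6$ and $\bar Y(\ell'')$ to $6$.

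Lemmas EC.2 and EC.3, the latter with $N=n_0$, prove the induction hypotheses at all indices. They also give $v_n\to0$.

By (EC.7), the error $e_n=Z_n-\bar Z(\ell_n)$ satisfies
$$e_{n+1}=\big(1-\delta_n(\rho_n-1)\big)e_n+o(\delta_n),$$
except for at most two steps per period, where the last term is $O(\delta_n)$. Each period thus contracts the error by a fixed factor and adds $o(1)$. So $e_n\to0$, and (EC.8) then gives $Y_n-\bar Y(\ell_n)\to0$.

Lemma EC.4 now applies to the periodic translates of $[\ell',\ell'']$, with $h(s)=U(\bar Y(\ell'+s))$. ∎

## EC.5. Proof of Proposition 1

Write the polynomial as $f=\sum_iA_iB_i$, where the $A_i$ are polynomials in the fast parameter and the $B_i$ are polynomials in the slow parameter. Choose $K$ with $|A_i|,|B_i|\le K/2$ on $\Theta$.

The fast agent plays a vector of independent signs $S_i$ with means $A_i/K$. The slow agent independently plays signs $T_i$ with means $B_i/K$. The common reward is $K^2\sum_iS_iT_i$, whose expectation is $f$.

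Action probabilities are polynomials bounded away from zero on $\Theta$. The score-function estimators are therefore unbiased, bounded and Lipschitz in the parameters. Together with the properties of the schedule, this verifies the assumptions of Jiang et al.

The second mover's likelihood ratio differs from one by at most a constant times the first mover's step size. Before projection, the update is thus (1) plus a term $O(a_nb_n)$. The tails of these terms are
$$O(n^{1-2p_1})=o(n^{-1/7}).$$
Absorb them into $E_nM_n$. Lemma EC.1 leaves a factor of two to spare, so (EC.4) still holds with probability tending to one. The proof of Theorem 2 uses the noise only through (EC.4).

On that event, the induction places each point inside $\Theta$ before it is projected. The projection is therefore never active, and the conclusions of Theorem 2 follow. ∎
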